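# An FPTAS for Minimizing Non-negative Quadratic Forms with a Fixed Number of Negative Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem $\min\{x^TCx : x\in P\}$, where $P$ is a polytope in the non-negative orthant and $C$ is symmetric and entrywise non-negative. Goyal, Genc-Kaya and Ravi gave an FPTAS for a product of two non-negative linear functions, and later work allows a fixed number of such products. We give an FPTAS whenever $C$ has a fixed number $q$ of negative eigenvalues, with no restriction on its rank. If $C$ has $p\ge1$ positive eigenvalues, the solution lies on a face of dimension at most $p-1$, so it is an extreme point when $p=1$.

For $q=1$ we also give an FPTAS that needs no sign condition on $C$ or $P$. For $q=2$, no constant ratio is possible unless P = NP, even when $C$ is the sum of a non-negative matrix and a positive semi-definite matrix. As an application, we obtain a $(2+\epsilon)$-approximation for quadratic minimum spanning trees with non-negative costs and fixed $q$.

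## 1 Introduction

The subject of this paper is the quadratic program (QP)

$$(\Pi)\qquad \mathsf{OPT}=\min_{x\in P} f(x),\qquad f(x)=x^TCx,$$

where $P=\{x\in\mathbb R^n : Ax\ge b\}$ is a non-empty polytope. We take $C$ to be symmetric and all data to be integral, and write $L\ge n$ for the binary encoding length of the data. Let $p$ and $q$ be the numbers of positive and negative eigenvalues of $C$. A matrix is called *non-negative* if all its entries are non-negative.

A product $(c_1^Tx)(c_2^Tx)$ has $p\le1$ and $q\le1$. Minimizing it is NP-hard even when both factors are non-negative on $P$ [19]. For that case, Kern and Woeginger [17] and Goyal, Genc-Kaya and Ravi [12] gave an FPTAS, and the main theorem of [12] also guarantees an extreme point solution. Mittal and Schulz [20] extended this to a class of monotone functions of a fixed number of non-negative linear functions. Their class includes sums of a fixed number of products.

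These algorithms rely on a short list of non-negative linear functions whose approximate values determine the objective approximately. A non-negative matrix need not have such a list, even when its rank is three. Consider $C_{ij}=(i-j)^2$ on the standard simplex, which has $q\le2$. Suppose $f$ is a convex quadratic form plus $k$ products of non-negative linear functions. The zero diagonal forces the convex form to vanish, and forces the two factors of each product to have disjoint supports. These $k$ pairs of supports must separate every two indices, so $k\ge\log_2 n$.

A second line of work, due to Vavasis [23] and Del Pia [8], assumes only that $q$ is fixed. Its guarantee is an additive error of $\epsilon(\max_Pf-\min_Pf)$. This range can exceed $\mathsf{OPT}$ by an exponential factor, so the guarantee does not yield an FPTAS in the usual multiplicative sense. We show that, for non-negative matrices, fixing $q$ is enough for a multiplicative guarantee.

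### 1.1 Our Contributions

Throughout, $\epsilon\in(0,1]$. The case $q=0$ is convex, so we assume $q\ge1$ in our main result.

**Theorem 1.1** *Let $C$ be non-negative, with $p$ positive and $q\ge1$ negative eigenvalues, and let $P\subseteq\mathbb R^n_+$. There is a deterministic algorithm $\mathcal A$ that finds $x\in P$ with $f(x)\le(1+\epsilon)\mathsf{OPT}$ in time*

$$L^{O(q)}\,\epsilon^{-q/2}\,\log^{O(1)}(2/\epsilon).$$

*In particular, $\mathcal A$ is an FPTAS for every fixed $q$. The point $x$ lies on a face of $P$ of dimension at most $p-1$.*

The symmetric part of a non-negative rank-1 matrix has $p=1$ and $q\le1$, so we recover the theorem of [12], including the extreme point. (If $q=0$, solve the convex program and apply Lemma 2.5.) Sums of $k$ products of linear functions that are non-negative on $P$ are covered with $q\le k$: introduce a coordinate for each factor, and translate the original coordinates into the orthant. In general, the matrix in Theorem 1.1 may have full rank, and no factorization is required.

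The main step is Lemma 2.2. It gives a polynomial-size list of rank-$q$ corrections that make $f$ convex, one of which is small at the optimal solution.

The next two results show where the hypotheses are needed.

**Theorem 1.2** *Let $C$ be any symmetric matrix with $q=1$, and let $P$ be any non-empty polytope. A point $x\in P$ with $f(x)\le\mathsf{OPT}+\epsilon|\mathsf{OPT}|$ can be found in time $L^{O(1)}\epsilon^{-1/2}\log^{O(1)}(2/\epsilon)$.*

**Proposition 1.3** *Consider instances with $P\subseteq\mathbb R^n_+$.*

*(a) Approximating $\Pi$ within any constant factor is NP-hard when $q\le2$ and $C$ is the sum of a non-negative matrix and a positive semi-definite matrix.*

*(b) Under the Exponential Time Hypothesis (ETH), no algorithm achieves a finite ratio for all non-negative $C$ in time $\varphi(q)L^{o(q)}$, for any computable $\varphi$.*

We also obtain results for a non-empty set $S\subseteq\{0,1\}^n$. Let $dom(S)$ be the set of 0-1 vectors that dominate some member of $S$.

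**Corollary 1.4** *Suppose that $conv(S)$ or $conv(dom(S))$ has a polynomial time separation algorithm. If $C$ is non-negative, $p=1$ and $q$ is fixed, then $\min_{x\in S}x^TCx$ has an FPTAS.*

For matroids we can drop the restriction on $p$.

**Corollary 1.5** *Let $S$ be the set of incidence vectors of the bases of a matroid given by an independence oracle. Let $C$ be non-negative with $q$ fixed, and let $c\in\mathbb Z^n_+$. Then $\min_{x\in S}(c^Tx+x^TCx)$ can be approximated within $2+\epsilon$ in time polynomial in the input size and $1/\epsilon$. If $C$ has zero diagonal, the ratio is $1+\epsilon$.*

### 1.2 Related Work

**Low-rank objectives.** Besides [12, 17, 20], approximation schemes are known for a class of linear multiplicative programs [9] and for a class of low-rank quasi-concave functions [13]. These also work with a fixed number of linear functions that satisfy sign or monotonicity conditions. To our knowledge, no FPTAS was known for non-negative matrices under a bound on $q$ alone.

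**Few negative eigenvalues.** QP is NP-hard with one negative eigenvalue [21]. Chen and Xia [5] recently proved this for quadratic forms on the simplex, a case to which Theorem 1.2 applies. Placing a grid on the negative directions and solving a convex program for each grid point is the method of [23, 8], and it is the source of our factor $\epsilon^{-q/2}$. Our new ingredient is the choice of the directions.

Hildebrand, Weismantel and Zemmer [15] give an FPTAS for forms with $q\le1$ or $p\le1$ over the integer points of a polyhedron of *fixed dimension*. The normalization in our proof of Theorem 1.2, and its use for testing non-positive thresholds, come from copositivity tests [6, 5]. The new case of that theorem is $\mathsf{OPT}>0$.

**Other tools.** Lemma 2.1 is the classical Schur complement construction. Lemma 2.2 uses the familiar device of a maximum-volume submatrix [11]. The gadget in Proposition 1.3(a) is a Klee–Minty cube with a telescoping quadratic, as in [10]. Corollary 1.5 combines Theorem 1.1 with a diagonal correction of the kind used by Skutella [22], and with pipage and swap rounding [1, 3].

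**Outline.** Section 2 describes the algorithm and proves the results above. Section 3 lists applications to 0-1 problems, and Section 4 gives open questions.

## 2 $(1+\epsilon)$-Approximation Algorithm

We use four standard facts.

* **Fact 1.** By Cramer's rule, every extreme point of $P$ has the form $u/\Delta$, with $u$ and $\Delta$ integral, $\|u\|_\infty\le2^L$ and $1\le\Delta\le2^L$.
* **Fact 2.** A rational symmetric matrix can be diagonalized by a rational congruence in polynomial time (see [7]). By Sylvester's law, $q$ is the largest dimension of a subspace on which $f$ is negative definite. The same holds for $p$ and positive definiteness.
* **Fact 3.** A feasible rational convex QP that is bounded below has a rational minimizer, which can be computed in polynomial time [18].
* **Fact 4.** Every point of $P$ is a convex combination of at most $n+1$ extreme points. For a rational point, such a combination can be computed in polynomial time [14].

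Call $U\in\mathbb R^{n\times q}$ a *frame* if $M=-U^TCU$ is positive definite. For a frame $U$, define the positive semi-definite matrix

$$Y(U)=CUM^{-1}U^TC.$$

Using Fact 2, we compute one rational frame $Z$ and keep it fixed.

**Lemma 2.1** *For every frame $U$, the matrix $C+Y(U)$ is positive semi-definite.*

**Proof:** Given $x$, let $x'=x+UM^{-1}U^TCx$. Then $U^TCx'=0$, and expanding gives $f(x')=x^T(C+Y(U))x$. If this value were negative, $f$ would be negative definite on the $(q+1)$-dimensional space spanned by $x'$ and the columns of $U$. ■

Thus every frame gives a convex upper bound on $f$. The error $x^TY(Z)x$ of the initial frame can be exponentially larger than $f(x)$. The next lemma shows that changing only $q$ rows of $Z$ repairs this.

**Lemma 2.2** *Let $d\in\mathbb R^n$ have positive coordinates, and let $V>0$ satisfy $|C_{ij}|d_id_j\le V$ for all $i,j$. There is a set $J$ of $q$ indices with the following property. Let $T$ be any diagonal matrix with*

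$$\frac{d_i^2}{2qV}\le T_{ii}\le\frac{d_i^2}{qV}\quad(i\in J),\qquad T_{ii}=0\quad(i\notin J).\tag{1}$$

*Then $U=Z-TCZ$ is a frame, and every $x$ with $|x_j|\le d_j$ for all $j$ satisfies*

$$x^TY(U)x\le2n^2(q+1)^2V.\tag{2}$$

**Proof:** Let $D=\mathrm{diag}(d)$, $W=CZ$ and $N=DCD/V$. All entries of $N$ lie in $[-1,1]$. Since $Z^TW$ is non-singular, $DW$ has rank $q$.

Choose $J$ so that the $q\times q$ submatrix $B$ of $DW$ with rows in $J$ has the largest absolute determinant. Let $E$ be the $n\times q$ matrix with columns $e_i$, $i\in J$, so that $B=E^TDW$. By Cramer's rule and the choice of $J$, all entries of $H=DWB^{-1}$ lie in $[-1,1]$.

By (1), $T=V^{-1}DE\Theta E^TD$, where $\Theta$ is a $q\times q$ diagonal matrix with diagonal entries in $[\frac1{2q},\frac1q]$. Hence $TW=V^{-1}DE\Theta B$, and

$$\begin{aligned}
M=-U^TCU&=-Z^TCZ+2W^TTW-W^TTCTW\\
&=-Z^TCZ+V^{-1}B^T\big(2\Theta-\Theta E^TNE\,\Theta\big)B.
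\end{aligned}$$

The symmetric $q\times q$ matrix $E^TNE$ has entries in $[-1,1]$, so its eigenvalues are at most $q$. It follows that $\Theta E^TNE\,\Theta\preceq q\Theta^2\preceq\Theta$. Since $-Z^TCZ\succ0$, we get

$$M\succeq V^{-1}B^T\Theta B\succeq\frac{B^TB}{2qV}\succ0.$$

So $U$ is a frame, and $BM^{-1}B^T\preceq2qV\cdot I$. Next,

$$DCU=DW-DCTW=(H-NE\Theta)B.$$

Let $r_j^T$ be row $j$ of $H-NE\Theta$. Each of its $q$ entries has absolute value at most $1+1/q$. Writing $Y=Y(U)$, we obtain

$$d_j^2Y_{jj}=r_j^TBM^{-1}B^Tr_j\le2qV\cdot q(1+1/q)^2=2(q+1)^2V.$$

Finally, $x\mapsto\sqrt{x^TYx}$ is a seminorm. Therefore $\sqrt{x^TYx}\le\sum_j|x_j|\sqrt{Y_{jj}}\le n(q+1)\sqrt{2V}$. ■

We will apply the lemma with $d$ close to the unknown optimal solution. To construct $T$ we need only $q$ indices and the approximate sizes of the corresponding coordinates, and these can be enumerated.

Let $V$ be a power of 4 with $16^{-L}\le V\le16^L$, and let $K=\lceil\sqrt{8q/\epsilon}\,\rceil$. We define a family $\mathcal G(V)$ of functions. For every set $J$ of $q$ indices and all integers $a_i\in[-12L,2L]$, $i\in J$, set

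$$T=\frac1{qV}\sum_{i\in J}2^{a_i}e_ie_i^T,\qquad U=Z-TCZ.$$

Discard this choice if $U$ is not a frame. Otherwise apply Fact 2 to $M^{-1}$ and write

$$x^TY(U)x=\sum_{k=1}^q\omega_k(w_k^Tx)^2$$

with rational $\omega_k>0$ and rational vectors $w_k$. After scaling each $w_k$ by a power of 2, we may assume $1\le\omega_k<4$. Include in $\mathcal G(V)$ all the functions

$$g(x)=f(x)+\sum_{k=1}^q\omega_k(w_k^Tx-\zeta_k)^2,\tag{3}$$

where each $\zeta_k$ is an integer multiple of $\sqrt V/K$ with $|\zeta_k|\le2n(q+1)\sqrt V$. All coefficients are rational, of size polynomial in $L$ and $\log(2/\epsilon)$.

**Lemma 2.3** *Every $g\in\mathcal G(V)$ is convex and satisfies $g\ge f$. If $\|x\|_\infty\le2^L$ and $|C_{ij}x_ix_j|\le V$ for all $i,j$, then some $g\in\mathcal G(V)$ has $g(x)\le f(x)+\epsilon V/8$.*

**Proof:** The quadratic part of (3) has matrix $C+Y(U)$, so $g$ is convex by Lemma 2.1. The inequality $g\ge f$ is immediate.

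Given $x$, let $d_j=\max\{|x_j|,2^{-6L}\}$. If $d_i$ or $d_j$ equals $2^{-6L}$, then

$$|C_{ij}|d_id_j\le2^L\cdot2^{-6L}\cdot2^L=16^{-L}\le V.$$

Otherwise $|C_{ij}|d_id_j=|C_{ij}x_ix_j|\le V$. So Lemma 2.2 applies and provides a set $J$. The integers $a_i=\lfloor\log_2d_i^2\rfloor$, $i\in J$, lie in $[-12L,2L]$, and the resulting $T$ satisfies (1). This choice is therefore not discarded.

By (2) and $\omega_k\ge1$, we have $|w_k^Tx|\le2n(q+1)\sqrt V$ for every $k$. Hence some allowed $\zeta_k$ is within $\sqrt V/(2K)$ of $w_k^Tx$. For these values,

$$g(x)-f(x)\le q\cdot4\cdot\frac V{4K^2}\le\frac{\epsilon V}8.\qquad■$$

No sign condition has been used so far. In the next two lemmas, $C$ is non-negative and non-zero, and $P\subseteq\mathbb R^n_+$. Then $f$ is non-negative and coordinatewise non-decreasing on $\mathbb R^n_+$, and $p\ge1$.

**Lemma 2.4** *If $x\in P$ and $f(x)<16^{-L}$, then $f(v)=0$ for some extreme point $v$ of $P$. For rational $x$, such a $v$ can be found in polynomial time.*

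**Proof:** Decompose $x$ as in Fact 4, and let $v$ be an extreme point of largest weight. Then $v\le(n+1)x$. Since $n+1\le2^L$, we have $f(v)\le(n+1)^2f(x)<4^{-L}$. By Fact 1, $f(v)$ is a non-negative integer multiple of $\Delta^{-2}\ge4^{-L}$, so it is zero. ■

**Lemma 2.5** *Given a rational $x\in P$, we can find in polynomial time a point $x'$ on a face of $P$ of dimension at most $p-1$ with $f(x')\le f(x)$.*

**Proof:** Let $F$ be the smallest face containing $x$, and let $F_0$ be the linear space parallel to $F$. Suppose $\dim F\ge p$. We show how to move to a proper face of $F$ without increasing $f$.

*Case 1: $f$ is not positive definite on $F_0$.* Fact 2 gives a non-zero integral $h\in F_0$ with $f(h)\le0$. Then $f$ is concave on the segment $F\cap(x+\mathbb Rh)$, and we move to the better endpoint.

*Case 2: $f$ is positive definite on $F_0$.* Then $\dim F=p$. Let $y$ minimize $f$ on the affine hull of $F$. It is determined by the linear conditions $y^TCh=0$ for $h\in F_0$. We have $f(y)\le0$, since otherwise $f$ would be positive definite on the $(p+1)$-dimensional span of $F_0$ and $y$.

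Suppose $y$ were in the relative interior of $F$. Then $y\ge0$ and $f(y)=0$, so $C_{ij}=0$ for all $i,j$ in the support of $y$. This support contains the support of every point of $F$. Thus $f$ would vanish on $F$, contradicting strict convexity. The segment from $x$ to $y$ therefore meets the relative boundary of $F$. By convexity, moving to that point does not increase $f$.

There are at most $n$ moves, and Case 2 can occur only in the last. In Case 1 the vector $h$ depends only on $F$, so each move multiplies the common denominator of the coordinates by an integer with $L^{O(1)}$ bits. All numbers therefore have polynomial size. ■

---

**Algorithm $\mathcal A$ for Non-negative QPs with $q$ Negative Eigenvalues**

Given a non-negative matrix $C$, a polytope $P\subseteq\mathbb R^n_+$ and $\epsilon\in(0,1]$, compute a frame $Z$.

1. For $V=4^j$, $j=-2L,\dots,2L$, and for every $g\in\mathcal G(V)$, find a minimizer of $g$ over $P$. Let $\hat x$ be one of these points with the smallest value of $f$.
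2. If $f(\hat x)<16^{-L}$, replace $\hat x$ by the extreme point given by Lemma 2.4.
3. Apply Lemma 2.5 to $\hat x$ and return the result.

---

**Proof of Theorem 1.1:** Let $x^*$ be optimal, and let $m^*=\max_{i,j}C_{ij}x_i^*x_j^*$. All terms of $f(x^*)$ are non-negative, so $m^*\le\mathsf{OPT}$. By Fact 1, $\|x^*\|_\infty\le2^L$ and $m^*\le8^L$. Let $V$ be the smallest power of 4 that is at least $\max\{m^*,16^{-L}\}$. Step 1 tries this value.

Let $g\in\mathcal G(V)$ be the function that Lemma 2.3 gives for $x^*$, and let $x_g$ be its computed minimizer. Then

$$f(\hat x)\le f(x_g)\le g(x_g)\le g(x^*)\le\mathsf{OPT}+\epsilon V/8.$$

We will use only the weaker bound

$$f(\hat x)\le\mathsf{OPT}+\epsilon V/4.\tag{4}$$

If $\mathsf{OPT}>0$, then $\mathsf{OPT}\ge16^{-L}$ by Lemma 2.4. Hence $V\le4\,\mathsf{OPT}$, and (4) gives $f(\hat x)\le(1+\epsilon)\mathsf{OPT}$. If $\mathsf{OPT}=0$, then $V=16^{-L}$, and (4) shows that Step 2 finds a point of value zero. Step 3 reaches a face of the required dimension without increasing $f$.

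The number of convex programs is at most

$$(4L+1)\binom nq(14L+1)^q\big(4n(q+1)K+1\big)^q\le L\Big(c_0\,n^2L\sqrt{q/\epsilon}\Big)^q$$

for an absolute constant $c_0$. Each is constructed and solved in time polynomial in $L$ and $\log(2/\epsilon)$, by Facts 2 and 3. Since $q\le n\le L$, the running time follows. ■

For a single product, $\mathcal A$ solves $O(n^2L^2/\sqrt\epsilon)$ convex programs, whereas [12] solves $O(L/\epsilon)$ linear programs. In that special case we improve the dependence on $\epsilon$ but not the dependence on $L$.

When $q=1$, the coordinate directions used in Lemma 2.2 can be replaced by one direction computed from $P$. This removes the sign conditions.

**Proof of Theorem 1.2:** Compute a rational $z$ with $f(z)=-\mu<0$, and let $\alpha(x)=z^TCx$. By Lemma 2.1, $g_0=f+\alpha^2/\mu$ is a convex quadratic form. In particular, $f(x)\ge0$ whenever $\alpha(x)=0$.

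We carry out the following for both $z$ and $-z$. Let

$$Q=\{(x,t):Ax\ge tb,\ t\ge0,\ \alpha(x)=1\}.$$

Since $P$ is bounded and non-empty, $t>0$ on $Q$. The map $(x,t)\mapsto x/t$ sends $Q$ onto $\{x\in P:\alpha(x)>0\}$. On $Q$ we have $f=g_0-1/\mu$. So if $Q$ is non-empty, Fact 3 gives a minimizer $(y,t_y)$ of $f$ over $Q$. Put $\bar y=y/t_y\in P$.

*Case 1: $f(y)<0$ for one of the signs.* Then $\mathsf{OPT}\le f(\bar y)<0$. For $\rho>0$, a point of $P$ with $f\le-\rho$ exists if and only if $\min_Q\big(f(x)+\rho t^2\big)\le0$ for one of the signs. This is a convex program, and it supplies the point. Bisect on $\rho\in[\,|f(\bar y)|,\,n^28^L\,]$ until the interval has length at most $\epsilon|f(\bar y)|$. The best point found is within $\epsilon|\mathsf{OPT}|$ of optimal.

*Case 2: otherwise.* Then $f\ge0$ on $P$. If $f(y)=0$ for one of the signs, $\bar y$ is optimal. So assume $f(y)>0$ whenever $Q$ is non-empty, and let $\beta(x)=y^TCx$. For $0<\tau\le1/f(y)$,

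$$f(z-\tau y)=-\mu-2\tau+\tau^2f(y)<-\tau.$$

Applying Lemma 2.1 to the frame $z-\tau y$ shows that $g_\tau=f+(\alpha-\tau\beta)^2/\tau$ is convex.

Let $K'=\lceil\epsilon^{-1/2}\rceil$. We minimize $g_0$ over $P$. We also minimize $g_\tau$ over $P$ for every $\tau\in[\epsilon\mu/2,\,1/f(y)]$ of the form $2^a(1+j/K')$, with integers $a$ and $0\le j<K'$. This takes $K'\cdot(L^{O(1)}+\log(2/\epsilon))$ convex programs. We return the point with the smallest value of $f$. All these functions are upper bounds on $f$, so it suffices to show that one of them is at most $(1+\epsilon)f(x^*)$ at an optimal point $x^*$.

If $\alpha(x^*)=0$, then $g_0$ works. Otherwise choose the sign for which $\alpha^*=\alpha(x^*)>0$, and put $x'=x^*/\alpha^*$ and $\beta^*=\beta(x^*)$. Since $(x',1/\alpha^*)\in Q$, first-order optimality of $y$ gives $\beta(x')\ge f(y)$. Since $\alpha(x'-y)=0$, we have $f(x'-y)\ge0$, and so

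$$f(x')\ge2\beta(x')-f(y)\ge\beta(x').$$

Scaling back gives

$$0<\tau^*:=\alpha^*/\beta^*\le1/f(y),\qquad\alpha^*\beta^*\le f(x^*).$$

If $\tau^*\le\epsilon\mu$, then $g_0(x^*)-f(x^*)=\tau^*\alpha^*\beta^*/\mu\le\epsilon f(x^*)$. Otherwise one of the values tried satisfies $\tau\le\tau^*\le(1+1/K')\tau$. For this value,

$$g_\tau(x^*)-f(x^*)=\frac{(\tau^*-\tau)^2(\beta^*)^2}{\tau}\le\epsilon\tau^*(\beta^*)^2=\epsilon\alpha^*\beta^*\le\epsilon f(x^*).\qquad■$$

**Proof of Proposition 1.3:** (a) Fix an integer ratio $\rho\ge1$. Take a 3-SAT formula with $h$ variables and three literals per clause. The coordinates are $t$ and $y_j,\bar y_j$ for $j=1,\dots,h$, one for each literal. Define the linear forms

$$s_h=0,\qquad s_{j-1}=y_j+s_j/4,\qquad r_j=y_j+\bar y_j+s_j/2-t.$$

Let $\kappa_j=16^{1-j}$ and $\delta=\kappa_h/(100\rho)$, and set

$$f=\sum_j\kappa_j\Big(y_j\bar y_j+\delta y_j^2+\frac{r_j^2}{4\delta}\Big).$$

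Its matrix is a non-negative matrix plus a positive semi-definite matrix. We have $y_j\bar y_j=y_jr_j+ty_j-(s_{j-1}^2-s_j^2/16)$, and the last terms telescope. Hence

$$f=t\sum_j\kappa_jy_j-s_0^2+\sum_j\frac{\kappa_j}{4\delta}(2\delta y_j+r_j)^2.$$

So $f\ge0$ on the subspace $t=s_0=0$, which gives $q\le2$.

Define $P$ by $y,\bar y\ge0$, $t=1$ and $r_j=0$ for all $j$, together with one constraint per clause: its three literal coordinates sum to at least $1/2$. The non-negative solutions of the equations are obtained by splitting $1-s_j/2$ between $y_j$ and $\bar y_j$, for $j=h,\dots,1$ in turn. By induction $0\le s_j\le1$, so $1/2\le y_j+\bar y_j\le1$. Thus $P$ is bounded, and splitting evenly shows that it is non-empty.

If the formula is satisfiable, give the whole amount to the true literal at each step. This yields a point of $P$ with $f\le2\delta$.

If the formula is unsatisfiable, take any point of $P$ and make true the literal with the larger coordinate in each pair. Some clause is false, and one of its literals has coordinate at least $1/6$. The opposite literal has coordinate at least as large. Hence $f\ge\kappa_h/36>2\rho\delta$, and a $\rho$-approximation decides satisfiability.

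(b) Take an instance of $k$-Clique on the vertex set $\{1,\dots,m\}$, with $m\ge2$. Use coordinates $x_{a,u}\ge0$ for $1\le a\le k$ and $1\le u\le m$. Require $\sum_ux_{a,u}=1$ for each $a$. Also require $x_{a,u}+x_{a',v}\le1$ whenever $a\ne a'$ and $u,v$ are equal or non-adjacent. The uniform point is feasible. Let

$$f(x)=\sum_a\sum_{u,v}(u-v)^2x_{a,u}x_{a,v}.$$

This form vanishes on the subspace where $\sum_ux_{a,u}=\sum_uux_{a,u}=0$ for all $a$, so $q\le2k$. A feasible point has value zero exactly when each of its $k$ blocks is a unit vector. Such a point exists exactly when the graph has a $k$-clique. Any finite ratio distinguishes zero from non-zero, and under ETH $k$-Clique has no $\varphi(k)m^{o(k)}$ time algorithm [4]. ■

For the corollaries, $P$ is a 0-1 polytope given by a separation algorithm, and we let $L$ be the encoding length of the objective. Fact 1 then holds trivially, and Fact 4 remains valid [14]. In place of Fact 3, the ellipsoid method finds in polynomial time a point of $P$ that minimizes $g$ up to an additive error $\epsilon V/8$ [14, Chapters 4 and 6]. Inequality (4) allows for this error. So Steps 1 and 2 still give $\hat x\in P$ with $f(\hat x)\le(1+\epsilon)\min_Pf$. If $q=0$, the same holds with $\mathcal G(V)=\{f\}$.

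**Proof of Corollary 1.4:** Compute $\hat x$ for the given polytope, and write $\hat x=\sum_k\lambda_kv_k$ using Fact 4. Since $p=1$, the $2\times2$ matrix $[v_k\ v_l]^TC[v_k\ v_l]$ is not positive definite. Its entries are non-negative, so $v_k^TCv_l\ge\sqrt{f(v_k)f(v_l)}$. Therefore

$$f(\hat x)=\sum_{k,l}\lambda_k\lambda_l\,v_k^TCv_l\ge\min_kf(v_k),$$

and we take the best $v_k$. If $P=conv(dom(S))$, we then change ones to zeros for as long as the point stays in $P$. This does not increase $f$, and it ends at a minimal element of $dom(S)$, which belongs to $S$. In both cases $S\subseteq P$, so $\min_Pf\le\min_Sf$. ■

**Proof of Corollary 1.5:** Let $\Phi(x)=c^Tx+x^TCx$, and define

$$R(x)=\Phi(x)+\sum_iC_{ii}x_i,\qquad\Psi(x)=R(x)-\sum_iC_{ii}x_i^2.$$

Then $\Psi\le R$ everywhere. On 0-1 points, $\Psi=\Phi$ and $R\le2\Phi$. If the diagonal of $C$ is zero, then $R=\Phi$.

After we append a coordinate fixed to 1, $R$ becomes a quadratic form with a non-negative matrix. By interlacing, this matrix has at most $q+1$ negative eigenvalues. The base polytope $P$ has a polynomial time separation algorithm [14]. So we can find $\hat x\in P$ with $R(\hat x)\le(1+\epsilon/2)\min_PR$. It remains to round $\hat x$ to a base without increasing $\Psi$.

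Write $\hat x$ as a convex combination of at most $n+1$ bases. Take two distinct ones, $B_1$ and $B_2$, with weights $\lambda_1$ and $\lambda_2$. By symmetric exchange, there are $i\in B_1\setminus B_2$ and $j\in B_2\setminus B_1$ such that $B_1-i+j$ and $B_2-j+i$ are both bases. The first exchange moves the point by $\lambda_1(e_j-e_i)$, and the second by $\lambda_2(e_i-e_j)$.

Along the direction $e_i-e_j$, the quadratic coefficient of $\Psi$ is $-2C_{ij}\le0$. So one of the two moves does not increase $\Psi$, and we make that move. After at most $n$ moves the two bases coincide, and we merge them. After at most $n$ merges a single base remains, and its cost is at most $R(\hat x)$. ■

## 3 Applications to 0-1 problems

### 3.1 Convex Hull of Feasible Integer Solutions

**Quadratic Minimum Spanning Tree.** Each edge has a non-negative cost, and each pair of distinct edges has a non-negative interaction cost. We seek a spanning tree of least total cost. Corollary 1.5 gives an FPTAS when the zero-diagonal interaction matrix has a fixed number of negative eigenvalues.

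If the matrix with fixed $q$ has an arbitrary non-negative diagonal, the ratio is $2+\epsilon$. For general matroids some constant loss is then unavoidable unless P = NP. Indeed, partition matroids with $q=0$ already model minimizing the sum of squared machine loads under restricted assignment, which is APX-hard [2].

**Minimum Dispersion Matching.** Each edge $e$ has a weight $a_e\ge0$ and an attribute vector $t_e\in\mathbb Q^k$, with $k$ fixed. The dispersion of an edge set is the sum of $a_ea_{e'}\|t_e-t_{e'}\|^2$ over its ordered pairs of edges. The matrix is non-negative, and the form equals

$$2\Big(\sum_ea_ex_e\Big)\Big(\sum_ea_e\|t_e\|^2x_e\Big)-2\Big\|\sum_ea_ex_et_e\Big\|^2.$$

Hence $p\le1$ and $q\le k+1$, and Corollary 1.4 gives an FPTAS for a perfect matching of least dispersion. With $k=1$ and unit weights this is the minimum variance criterion, for which Katoh [16] gave an approximation scheme.

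### 3.2 Convex Hull of the Dominant of Feasible Integer Solutions

**Quadratic $s,t$-Path and $s,t$-Cut.** Let $S$ be the set of $s,t$-paths or of $s,t$-cuts of a graph. To minimize a linear function over $dom(S)$, select all edges of negative cost, reset their costs to zero, and solve a shortest path or minimum cut problem. By the equivalence of optimization and separation [14], Corollary 1.4 applies. Both problems therefore have an FPTAS for non-negative $C$ with $p=1$ and fixed $q$. This includes the product objectives of [12] and the dispersion objective above.

## 4 Future Work

The number of convex programs solved by $\mathcal A$ grows as $L^{O(q)}$. Proposition 1.3(b) shows that, under ETH, the exponent of the running time must be linear in $q$, but it does not determine the constant. We also do not know the best ratio in Corollary 1.5 when the diagonal is non-zero. A further question is whether Lemma 2.2 has an analogue for polynomials of higher degree with non-negative coefficients.

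## References

[1] A. Ageev and M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Combinatorial Optimization*, 8:307–328, 2004.

[2] Y. Azar, L. Epstein, Y. Richter and G. Woeginger. All-norm approximation algorithms. *J. Algorithms*, 52:120–133, 2004.

[3] C. Chekuri, J. Vondrák and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*, 2010.

[4] J. Chen, X. Huang, I. Kanj and G. Xia. Strong computational lower bounds via parameterized complexity. *J. Computer and System Sciences*, 72:1346–1367, 2006.

[5] Y. Chen and Y. Xia. Standard quadratic programming is NP-hard with one negative direction. arXiv:2612.16731, 2026.

[6] Y. Cui, T.-H. Chang, M. Hong and J.-S. Pang. A study of piecewise linear-quadratic programs. *J. Optimization Theory and Applications*, 186:523–553, 2020.

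[7] A. Del Pia. An approximation algorithm for indefinite mixed integer quadratic programming. *Mathematical Programming*, 201:263–293, 2023.

[8] A. Del Pia. Rational Jacobi rotations and the complexity of approximating mixed integer quadratic programming. arXiv:2607.29386, 2026.

[9] D. Depetrini and M. Locatelli. A FPTAS for a class of linear multiplicative problems. *Computational Optimization and Applications*, 44:275–288, 2009.

[10] B. Gärtner, C. Helbling, Y. Ota and T. Takahashi. Large shadows from sparse inequalities. arXiv:1308.2495, 2013.

[11] S. Goreinov and E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics*, 280:47–51, 2001.

[12] V. Goyal, L. Genc-Kaya and R. Ravi. An FPTAS for minimizing the product of two non-negative linear cost functions. *Mathematical Programming*, 126:401–405, 2011.

[13] V. Goyal and R. Ravi. An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set. *Operations Research Letters*, 41:191–196, 2013.

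[14] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[15] R. Hildebrand, R. Weismantel and K. Zemmer. An FPTAS for minimizing indefinite quadratic forms over integers in polyhedra. *SODA*, 2016.

[16] N. Katoh. An ε-approximation scheme for combinatorial optimization problems with minimum variance criterion. *Discrete Applied Mathematics*, 35:131–141, 1992.

[17] W. Kern and G. Woeginger. Quadratic programming and combinatorial minimum weight product problems. *Mathematical Programming*, 110:641–649, 2007.

[18] M. Kozlov, S. Tarasov and L. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5):223–228, 1980.

[19] T. Matsui. NP-hardness of linear multiplicative programming and related problems. *J. Global Optimization*, 9:113–119, 1996.

[20] S. Mittal and A. Schulz. An FPTAS for optimizing a class of low-rank functions over a polytope. *Mathematical Programming*, 141:103–120, 2013.

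[21] P. Pardalos and S. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *J. Global Optimization*, 1:15–22, 1991.

[22] M. Skutella. Convex quadratic and semidefinite programming relaxations in scheduling. *J. ACM*, 48:206–242, 2001.

[23] S. Vavasis. Approximation algorithms for indefinite quadratic programming. *Mathematical Programming*, 57:279–311, 1992.
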